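# Identifying a Bayesian network skeleton with statistical calls of bounded width: faithful versus generic distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** The first phase of the Max-Min Hill-Climbing algorithm finds the skeleton of a bounded-degree Bayesian network on $n$ variables with $O(n^2)$ statistical calls, provided that its association heuristic keeps the candidate sets small. We ask whether any algorithm has such a guarantee without the proviso. A call may return the exact contingency table of a bounded number of variables, which covers tests, associations and local scores.

Under faithfulness the answer is no. For every $k\ge2$ we construct strictly positive faithful networks, with at most $k$ parents, $2k$ neighbors and $2^{k+1}$ states per variable, on which finding even one neighbor of a target takes $\Omega(n^{k-1})$ calls. A binary version of degree $6t+2$ takes $\Omega(n^t)$ calls.

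For almost every choice of parameters the situation is different. At bounded degree and domain size, $O(n^3)$ calls on at most $2k$ variables suffice, if computation between calls is not charged. Yes/no tests of bounded order still require $\Omega(n^{k-1})$ calls.

**Keywords** Bayesian networks · Structure learning · Measures of association · Lower bounds

## 1. Introduction

Algorithms that learn the structure of a Bayesian network read the data through statistics of a few variables at a time. Constraint-based methods use tests of independence, search-and-score methods use local scores, and hybrid methods use both. Tsamardinos, Brown and Aliferis (2006) compared algorithms of all three kinds by their number of *statistical calls*.

Their Max-Min Hill-Climbing algorithm (MMHC) obtains the skeleton from a subroutine, Max-Min Parents and Children (MMPC). For a target $T$, MMPC grows a set **CPC** of candidate neighbors, ranking variables by the strength of their association with $T$. The authors observed in experiments that **CPC** stays comparable in size to the true set **PC** of parents and children. Assuming this, they bounded the cost of the skeleton by $O(n^2|\mathbf{PC}|^{l+1})$ calls, where $l$ limits the size of the conditioning sets. They noted that the assumption can fail for MMPC.

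One may hope that a better heuristic or a better measure of association would turn this estimate into a guarantee. Lower bounds for yes/no tests cannot settle the question, because the Max-Min heuristic reads numerical values. We give two answers, both for calls on a bounded number of variables.

1. **Under faithfulness, no algorithm has the guarantee.** We construct networks of degree $2k$ in which nearly all small tables of a given size are identical. Any algorithm needs $\Omega(n^{k-1})$ exact calls on them, which rules out a quadratic bound already at degree 8. These networks have at most $k$ parents per variable, so exhaustive scoring uses $O(n^{k+1})$ calls. The exponent is therefore within 2 of optimal.

2. **For almost every parameterization, a cubic guarantee holds.** At any fixed degree and domain size, a new algorithm finds the skeleton with $O(n^3)$ calls. It is economical in calls, but not in computing time. No algorithm limited to yes/no tests has an exponent independent of the degree, even on these distributions.

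The bounds for tables also hold when all calls share one data set whose size tends to infinity, with the exponent of the lower bound halved. All proofs are in the appendices.

## 2. Background

Let $\mathcal V$ be a set of $n$ variables, each with a known number of states between 2 and $q$. We write $\mathit{Ind}(X;Y|\mathbf Z)$ for conditional independence and $\mathit{Dep}(X;Y|\mathbf Z)$ for its negation. In a directed acyclic graph (DAG) $G$, the parents of $X$ form the set $\mathbf{Pa}_X$, and its parents and children form the set $\mathbf{PC}_X$. The *degree* of $G$ is $\max_X|\mathbf{PC}_X|$. A *sink* is a variable without children.

Let $\mathcal M(G)$ be the set of distributions that factorize according to $G$. Equivalently, these are the distributions in which every d-separation of $G$ is an independence (Lauritzen, 1996). DAGs with the same d-separations are *equivalent*. They have the same skeleton and the same set $\mathcal M(G)$.

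**Definition 1.** A distribution $P\in\mathcal M(G)$ is *faithful* to $G$ if each of its independencies is a d-separation in $G$. It is *generic* for $G$ if every polynomial in the cell probabilities that has rational coefficients and vanishes at $P$ vanishes on all of $\mathcal M(G)$.

If the free entries of the conditional probability tables are algebraically independent over $\mathbb Q$, then $P$ is generic. Hence Lebesgue-almost every parameterization is generic. A generic distribution is strictly positive. It is also faithful, because independence is a polynomial condition and $\mathcal M(G)$ has faithful members (Meek, 1995).

**Definition 2.** A *statistical call of width $m$* names a set of at most $m$ variables. An *exact* call returns their marginal distribution. A *sample* call returns their table of counts in a data set of $N$ independent instances, which is the same for all calls.

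The $G^2$ statistic and its p-value, conditional mutual information, and the local BDeu and BIC scores are all functions of one such table. MMPC with conditioning sets of size at most $l$ makes calls of width $l+2$. Calls may be chosen adaptively, and computation between them is free.

## 3. Networks on which association is uninformative

A parity function hides its inputs from small tables, but it violates faithfulness. A small perturbation restores faithfulness, but exact calls can then see the perturbation. We therefore make all the required dependencies present, and make them look the same for neighbors and non-neighbors.

Given an ordering $X_1,\dots,X_n$ of $\mathcal V$, let $G_{n,k}$ have the edge $X_i\to X_j$ whenever $0<j-i\le k$. Its degree is at most $2k$. A *window* is a set of $k$ consecutive variables, and a set is *light* if it contains no window.

Each variable will be a vector of $k+1$ signs. Define a reference distribution $P^*$ as follows. Draw a hidden uniform sign $\lambda$. Given $\lambda$, all signs are independent, the first sign of each variable has mean $\lambda/2$, and the others are uniform. This distribution is invariant under permutations of the variables.

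**Theorem 1.** *For all $n>k\ge2$ and every ordering, there is a strictly positive distribution, with $2^{k+1}$ states per variable, that is faithful to $G_{n,k}$ and agrees with $P^*$ on every light set.*

For example, let $k=4$. All tables of three variables are identical, and the first signs of any two variables agree with probability $5/8$, whether or not they are adjacent. The Max-Min heuristic gives the same positive value to every candidate $X$ for which $\mathbf{CPC}\cup\{T,X\}$ is light.

The construction passes one noisy bit along the ordering. The noise is chosen so that the first signs have exactly the law they have in $P^*$. Each value of the bit is split among the variables of a window, so that only the whole window reveals it.

Binary variables suffice at the price of a larger degree. Cut the ordering into blocks of $2t+1$ variables. In the graph $G'_{n,t}$, the parents of a variable are the earlier members of its block and all members of the preceding block. The degree is at most $6t+2$. For this graph, a set is *light* if it has at most $t$ members in each block.

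**Theorem 2.** *Let $t\ge2$ and let $2t+1$ divide $n$. There is a strictly positive distribution $P^*$ on $n$ binary variables with the following property. For every ordering, some strictly positive distribution is faithful to $G'_{n,t}$ and agrees with $P^*$ on every light set.*

## 4. Lower bounds on the number of statistical calls

We ask much less of an algorithm than MMPC delivers. It receives a target $T$, makes at most $Q$ calls of width $m$, and returns at most $c$ candidates. It may be randomized. It *succeeds* if at least one candidate belongs to $\mathbf{PC}_T$.

For the networks of Theorem 1, put $\Delta=2k$ and $p(m)=m^k/n^{k-1}$. For those of Theorem 2, put $\Delta=6t+2$ and $p(m)=(4m)^{t+1}/n^t$.

**Theorem 3.** *Take either family of networks, with a uniformly random ordering unknown to the algorithm.*

*(a) With exact calls, the probability of success is at most $Q\,p(m)+c\Delta/(n-1)$.*

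*(b) With sample calls, it is at most $Q^2p(2m)+c\Delta/(n-1)+o(1)$, as $N\to\infty$ with all other quantities fixed.*

*(c) If calls return only the correct yes/no outcomes of tests $\mathit{Ind}(X;Y|\mathbf Z)$, the bound in (a) holds for every choice of distributions faithful to these graphs.*

Consider the first family, and allow as many as $c=\lfloor(n-1)/(8k)\rfloor$ candidates. Success with probability $1/2$ then requires

$$Q\ \ge\ \frac{n^{k-1}}{4m^k}$$

exact calls. For fixed $k$ and $m$, it requires $\Omega(n^{(k-1)/2})$ sample calls in the sample limit.

For comparison, $\binom n{k+1}$ exact calls determine the expected log-likelihood of every DAG with at most $k$ parents per variable. The maximizers are the DAGs according to which $P$ factorizes. By faithfulness, the sparsest of them have the true skeleton.

## 5. The Free-Coefficient Elimination algorithm

The networks above satisfy many equations that their graphs do not imply. We now show that without such equations the exponent need not grow with the degree.

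The Free-Coefficient Elimination algorithm (FCE) repeatedly finds a sink and removes it. Like MMPC, it keeps lists of candidates. The lists stay short because a network has few parameters, and so only few of its statistics can vary independently.

Let $s_X$ be $+1$ if $X$ is in its first state and $-1$ otherwise. For a set $S$, let $s_S=\prod_{X\in S}s_X$ and $\mu(S)=E[s_S]$. Given $X$ and a list $\mathcal L$ of distinct sets not containing $X$, regress $s_X$ on the functions $s_S$, $S\in\mathcal L$. The coefficients $\beta_S$ solve

$$\sum_{S\in\mathcal L}\Gamma(S',S)\,\beta_S=\mu(S'\cup\{X\})\quad(S'\in\mathcal L),\qquad \Gamma(S',S)=E[s_{S'}s_S].\tag{1}$$

The matrix $\Gamma$ is positive definite when $P$ is strictly positive.

**Definition 3.** A set $S$ is *free for $X$ in $\mathcal L$* if $\beta_S$ is transcendental over the field generated by the entries of $\Gamma$ and the other coefficients.

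Appendix C shows how to decide this with finitely many polynomial zero tests. For $X\in A\subseteq\mathcal V$, let $C(X,A)$ be the set of variables $Y$ such that $\{Y\}$ is free for $X$ in the list consisting of $\emptyset$ and all singletons of $A\setminus\{X\}$. It depends only on pairwise tables.

**Definition 4.** Let $X\in A$ and $S\subseteq A\setminus\{X\}$. The pair $(X,S)$ *passes in $A$* if

1. $\mathit{Ind}(X;Y|S)$ for all $Y\in A\setminus(S\cup\{X\})$, and
2. $\mathit{Dep}(U;U'|\mathbf Z)$ whenever $\{U\}$, $\{U'\}$ and $\mathbf Z$ are disjoint subsets of $S\cup\{X\}$ whose union contains $X$.

**Algorithm 1** FCE

```
 1: call the table of every pair of variables
 2: A = V; mark every variable active
 3: while A is not empty
 4:    pick an active X in A
 5:    L_0 = {∅};  L_1 = { {Y} : Y in C(X,A) }
 6:    for j = 2, ..., k
 7:       L_j = empty list
 8:       for each S in L_(j-1) and each Y in C(X,A) \ S
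 9:          add S ∪ {Y} to L_j, unless already present
10:          delete from L_j all sets not free for X in L_j
11:    if (X,S) passes in A for some S in L_0, ..., L_k
12:       output an edge between X and each member of S
13:       remove X from A; mark the members of S active
14:    else mark X inactive
```

In Appendix C we analyze the algorithm under two assumptions:

1. The distribution is generic for a DAG $G$.
2. No variable of $G$ has more than $k$ parents, where $k\ge2$ is known.

**Theorem 4.** *Under these assumptions, FCE returns the skeleton of $G$. If $G$ has degree at most $\Delta$, with $\Delta\ge1$, it makes $O(k\Delta\,q^{3k+3}n^3)$ exact calls of width $2k$. A version using sample calls has the same output and the same bound with probability tending to one as $N\to\infty$.*

The algorithm does not need to know $\Delta$. If only $k$ and $q$ are bounded, it makes $O(n^4)$ calls.

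## 6. Related work

The PC algorithm (Spirtes, Glymour & Scheines, 2000), stopped at order $k$, uses $O(n^{k+2})$ tests. Selective Greedy Equivalence Search (Chickering & Meek, 2015) uses polynomially many score evaluations, with an exponent that depends on the complexity of the graph. Mokhtarian et al. (2021) need only $O(n^2+nk^22^k)$ tests, but their initial computation of Markov boundaries does not have bounded width. Chow and Liu (1968) showed that numerical values can help: pairwise mutual informations identify a tree.

The closest lower bounds for faithful networks concern yes/no tests. Mokhtarian et al. (2021) prove $\Omega(n^2+nk2^k)$. Zhang, Shiragur and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) prove $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. These bounds allow any width. They do not cover numerical answers, and at bounded degree they are compatible with a quadratic cost.

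Chickering, Heckerman and Meek (2004) prove NP-hardness in the presence of inference and information oracles, without assuming faithfulness over the observed variables. Bresler, Gamarnik and Shah (2014) prove an $\Omega(n^{\Delta/2})$ bound for statistical algorithms that learn undirected models of degree $\Delta$. Their construction rests on noisy parities, which are unfaithful.

Several of our tools are borrowed. Changing the representation of a hidden Markov process by a linear map is classical (Ito, Amari & Kobayashi, 1992), as is splitting a secret into additive shares (Karnin, Greene & Hellman, 1983). The elimination scheme of FCE follows Mokhtarian et al. (2021). Growing candidates level by level follows Agrawal and Srikant (1994). Kalai, Samorodnitsky and Teng (2009) grew monomials in this way under randomly perturbed product distributions. The ideals of Bayesian networks were studied by Garcia, Stillman and Sturmfels (2005).

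## 7. Tests of independence vs. contingency tables

Fix $k\ge2$, $m\ge2k$ and $q\ge2^{k+1}$. Table 1 collects the bounds for networks with at most $k$ parents and $2k$ neighbors per variable.

**Table 1** Number of exact calls of width $m$ needed for the skeleton

| A call returns | All faithful distributions | All generic distributions |
|---|---|---|
| Outcome of a test | $\Omega(n^{k-1})$, $O(n^{k+2})$ | $\Omega(n^{k-1})$, $O(n^{k+2})$ |
| Contingency table | $\Omega(n^{k-1})$, $O(n^{k+1})$ | $O(n^3)$ |

Neither numerical answers nor genericity alone gives an exponent independent of $k$. Together they do.

## 8. Limitations and conclusion

Theorem 4 bounds calls only. Our procedure for deciding freeness enumerates DAGs and is impractical. It uses the tables themselves rather than their $G^2$ values, and we give no bound on the sample size it needs.

We do not know whether $n^3$ can be lowered to $n^2$. It cannot be lowered further, since an algorithm that never puts two variables in the same call cannot detect an isolated edge between them.

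The lower bounds depend on the limit on width. In the networks constructed for them, some conditional probabilities or conditional associations become very small as $n$ grows.

Faithfulness is often justified by the fact that it holds for almost all parameters. Our results show that, for the number of calls, it is a much weaker assumption than genericity. The quadratic estimate for MMPC cannot be proved from faithfulness and sparsity for any algorithm. Its underlying idea, that numerical values can guide the search, does yield a fixed polynomial bound for almost every sparse network.

## Appendix A: Proofs for the constructions

All matrices in this appendix are indexed by signs. Given $0<\rho_0<\dots<\rho_r<1$, define

$$W_i(\sigma,\lambda)=\frac{1+\rho_i\sigma\lambda}2,\qquad\text{so that}\qquad W_i^{-1}(\lambda,\sigma)=\frac{1+\lambda\sigma/\rho_i}2 .$$

The rows and columns of both matrices sum to one, and none of their entries is zero.

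**Lemma 1.** *Let $D_1,\dots,D_r$ be diagonal matrices. Give the sequence of signs $\sigma_0,\dots,\sigma_r$ the weight*

$$\tfrac12\prod_{i=1}^r\,(W_{i-1}D_iW_i^{-1})(\sigma_{i-1},\sigma_i).$$

*Fix $\sigma_a$ for $a$ in a set $F\subseteq\{1,\dots,r\}$ and sum over the other signs. The result is the product, over consecutive members $a<a'$ of $F\cup\{0,\infty\}$, of the factors*

$$\sum_\lambda f_a(\lambda)\,g_{a'}(\lambda)\prod_{a<i\le \min(a',r)}D_i(\lambda,\lambda).\tag{2}$$

*Here $f_a(\lambda)=W_a(\sigma_a,\lambda)$ and $g_a(\lambda)=W_a^{-1}(\lambda,\sigma_a)$ for $a\in F$, while $f_0=1/2$ and $g_\infty=1$.*

**Proof:** Summing over an interior sign $\sigma_i$ cancels $W_i^{-1}W_i$. Summing over $\sigma_0$ gives $f_0$, and summing over $\sigma_r$ gives $g_\infty$. □

In both graphs the parents of each variable are pairwise adjacent, so moralization adds no edges. Hence $\mathbf Z$ d-separates two variables whenever it contains a window (for $G_{n,k}$) or a block (for $G'_{n,t}$) lying strictly between them. To prove that a member of $\mathcal M(G)$ is faithful, it suffices to show that two variables are dependent given $\mathbf Z$ in every other case.

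**Proof of Theorem 1:** Take $r=n$ and $\varepsilon=1/2$. Choose any $\rho_0\in(0,1)$, and then successively choose

$$\frac{\rho_{i-1}+\varepsilon}{1+\rho_{i-1}\varepsilon}<\rho_i<1 .$$

Let $e(o,\lambda)=(1+\varepsilon o\lambda)/2$, and let $D(o)$ be diagonal with entries $e(o,\lambda)$. Draw a uniform sign $M_0$. Given the past, with $M_{i-1}=\sigma$, draw the signs $(O_i,M_i)=(o,\sigma')$ with probability

$$(W_{i-1}D(o)W_i^{-1})(\sigma,\sigma')=\frac14\Big(1+\rho_{i-1}\varepsilon\sigma o+\frac{(\rho_{i-1}\sigma+\varepsilon o)\sigma'}{\rho_i}\Big).$$

These four numbers sum to one. They are positive by the choice of $\rho_i$, since $|\rho-\varepsilon|/(1-\rho\varepsilon)\le(\rho+\varepsilon)/(1+\rho\varepsilon)$ for $0<\rho<1$.

Let $I_a=\{a-k+1,\dots,a\}$. For each $k\le a\le n$, independently, draw signs $R_{a,i}$, $i\in I_a$, uniformly subject to having product $M_a$. We call them the *shares* of $M_a$. For other values of $a$, let the $R_{a,i}$ be independent uniform signs. Put

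$$X_i=(O_i,R_{i,i},R_{i+1,i},\dots,R_{i+k-1,i}).$$

Every joint value of $X_1,\dots,X_n$ has positive probability.

*Factorization.* Generate the variables in order. At step $i$, draw $(O_i,M_i)$ from $M_{i-1}$ and draw the signs $R_{a,i}$ uniformly, except that for $i\ge k$ the sign $R_{i,i}$ completes the product $M_i$. For $i>k$, both $M_{i-1}$ and the other shares of $M_i$ are functions of $X_{i-k},\dots,X_{i-1}$. For $i\le k$, all earlier variables are parents. So the distribution lies in $\mathcal M(G_{n,k})$.

*Light sets.* A light set misses a share of every $M_a$. Its shares are therefore independent uniform signs, independent of $O_1,\dots,O_n$. By Lemma 1 with $F=\emptyset$,

$$\Pr(O_1=o_1,\dots,O_n=o_n)=\tfrac12\sum_\lambda\prod_i e(o_i,\lambda).$$

Thus the marginal of a light set is that of $P^*$.

*Faithfulness.* Let $i<j$, and let $\mathbf Z\subseteq\mathcal V\setminus\{X_i,X_j\}$ contain no window between $X_i$ and $X_j$. Let $F$ consist of those $a\in\{k,\dots,n\}$ whose window $I_a$ lies in $\mathbf Z$. Then $F$ has no member in $[i,j]$.

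The shares held by $\mathbf Z$ determine $(M_a)_{a\in F}$. Given these values, they are independent of all the signs $O$ and $M$. Conditioning $(O_i,O_j)$ on $\mathbf Z$ is therefore the same as conditioning on $(M_a)_{a\in F}$ and the first signs of $\mathbf Z$.

Apply Lemma 1, using the identity matrix $D(1)+D(-1)$ for each unobserved first sign. The positions $i$ and $j$ fall in the same factor (2), so

$$\Pr(O_i=x,\,O_j=y\mid\mathbf Z=\mathbf z)=\sum_\lambda \gamma_\lambda\, e(x,\lambda)\,e(y,\lambda).$$

Both $\gamma_1$ and $\gamma_{-1}$ are nonzero, because $f$, $g$ and $e$ never vanish. This $2\times2$ table has determinant $\gamma_1\gamma_{-1}\varepsilon^2\ne0$. Hence $\mathit{Dep}(X_i;X_j|\mathbf Z)$. □

**Proof of Theorem 2:** Let $b=2t+1$ and $r=n/b$, and fix $0<\rho_0<\dots<\rho_r<1$. The variables take values $\pm1$. Give each variable $U$ a *loading* $\varepsilon_U$ that does not depend on the ordering. Put $e_U(x,\lambda)=(1+\varepsilon_Ux\lambda)/2$ and

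$$P^*(\mathbf x)=\tfrac12\sum_\lambda\prod_U e_U(x_U,\lambda).$$

Let $M_0$ be a uniform sign, and let $M_j$ be the product of the variables in block $B_j$. Given the past, with $M_{j-1}=\sigma$, let $B_j$ take a value $\mathbf x$ of product $\sigma'$ with probability

$$2^{1-b}\sum_\lambda W_{j-1}(\sigma,\lambda)\,\Phi_\lambda(\mathbf x)\,W_j^{-1}(\lambda,\sigma'),\qquad \Phi_\lambda(\mathbf x)=\sum_{J\subseteq B_j,\ |J|\le t}\ \prod_{U\in J}\varepsilon_U\lambda x_U .$$

The function $\Phi_\lambda$ has mean one over the values with a given product, so these numbers sum to one. At zero loadings they equal $2^{-b}(1+\sigma\sigma'\rho_{j-1}/\rho_j)$. They are therefore positive for all small loadings. The resulting distribution factorizes according to $G'_{n,t}$.

*Light sets.* Fix the values of a proper subset $S$ of $B_j$ and the product $\sigma'$, and sum over the remaining values. The monomial indexed by $J$ sums to zero unless $J\subseteq S$ or $J\supseteq B_j\setminus S$. If $|S|\le t$, the second case cannot occur, and every $J\subseteq S$ is present in $\Phi_\lambda$. The block then contributes

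$$W_{j-1}D_jW_j^{-1},\qquad D_j(\lambda,\lambda)=\prod_{U\in S}e_U(x_U,\lambda).\tag{3}$$

Lemma 1 with $F=\emptyset$ gives agreement with $P^*$ on light sets.

*Faithfulness.* Let $X\in B_i$ and $Y\in B_j$ with $i\le j$, and let $\mathbf Z$ contain no block strictly between them. The determinant of the table $\Pr(X=x,Y=y,\mathbf Z=\mathbf 1)$ is a polynomial in the loadings. We show that it is not the zero polynomial. There are finitely many orderings and triples, so some choice of small loadings then avoids all the zero sets.

Call a block *full* if it lies in $\mathbf Z\cup\{X,Y\}$, and let $F$ index the full blocks. We evaluate the polynomial at points with at most two nonzero loadings, all on variables in $\mathbf Z\cup\{X,Y\}$. Since $t\ge2$, at such points $\Phi_\lambda=\prod_U(1+\varepsilon_U\lambda x_U)$, which depends only on observed variables. A block that is not full thus contributes (3). A full block contributes twice (3), with its product fixed. So Lemma 1 applies.

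A factor (2) with no nonzero loading is positive. Indeed, it is a positive multiple of $1+\sigma_a\sigma_{a'}\rho_a/\rho_{a'}$, or a positive constant if $a=0$ or $a'=\infty$.

*Case 1: $X$ and $Y$ do not share a full block.* Give each of them loading $1/2$ if its block is not full, and set all other loadings to zero. There are consecutive members $a<a'$ of $F\cup\{0,\infty\}$ with $a\le i$ and $j\le a'$. Up to a positive constant, their factor is $\sum_\lambda u(x,\lambda)v(\lambda,y)$, where

$$u(x,\lambda)=\begin{cases}W_i(x,\lambda)&a=i\\ f_a(\lambda)e_X(x,\lambda)&a<i,\end{cases}\qquad v(\lambda,y)=\begin{cases}W_j^{-1}(\lambda,y)&a'=j\\ g_{a'}(\lambda)e_Y(y,\lambda)&a'>j.\end{cases}$$

Both matrices are invertible. Every other factor is positive and depends on at most one of $x$ and $y$. So the determinant is nonzero.

*Case 2: $X$ and $Y$ share the full block $B_i$.* Give a third member of $B_i$ the loading $\eta$, and set all other loadings to zero. The table is a positive constant times $h(xy)$, where

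$$h(\sigma)=(1+\nu\sigma)\big(1+\alpha\eta+(\alpha+\eta)\sigma/\rho_i\big).$$

Here $\alpha=\rho_a$ for the preceding full block $a$, and $\nu=\rho_i/\rho_{a'}$ for the next full block $a'$. Each is zero if there is no such block. The determinant is proportional to $(h(1)+h(-1))(h(1)-h(-1))$. The first factor is positive at $\eta=0$. In the second, the coefficient of $\eta$ is $2(\nu\alpha+1/\rho_i)>0$. So their product is a nonzero polynomial. □

## Appendix B: Proof of the lower bounds

We use the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976, Section 22) in the following form. Take $N$ independent copies of a finitely supported integer vector with mean $\bar\xi$. Suppose that the differences of its support points generate a lattice of rank $r$. Uniformly over the coset of this lattice that contains their sum, the probability that the sum equals $z$ is

$$N^{-r/2}\varphi\big((z-N\bar\xi)/\sqrt N\big)+o(N^{-r/2}).$$

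The Gaussian function $\varphi$ depends only on the lattice and the covariance matrix.

**Lemma 2.** *Suppose that two strictly positive distributions agree on $S_i\cup S_j$ for all $1\le i,j\le Q$. Then the total variation distance between the two joint laws of the count tables on $S_1,\dots,S_Q$ tends to zero as $N\to\infty$.*

**Proof:** The vector of all counts is a sum of $N$ independent vectors of indicators. Their support, mean and covariance are the same under both distributions. Hence the two probabilities of any value differ by $o(N^{-r/2})$, uniformly. For fixed $R$, only $O(N^{r/2})$ values lie within $R\sqrt N$ of the mean. By Chebyshev's inequality, the others have total probability $O(R^{-2})$. Let $N\to\infty$, and then $R\to\infty$. □

**Proof of Theorem 3:** Consider a fixed set of at most $m$ variables. It covers $j$ given positions of the random ordering with probability at most $(m/n)^j$. It thus fails to be light with probability at most

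$$n(m/n)^k\qquad\text{or}\qquad n\binom{2t+1}{t+1}(m/n)^{t+1}$$

in the two families respectively. Both are at most $p(m)$. A fixed set of at most $c$ candidates meets $\mathbf{PC}_T$ with probability at most $c\Delta/(n-1)$.

Fix the random choices of the algorithm. By truncating it, we may assume that it respects its limits on every input.

(a) Run the algorithm on $P^*$. Its calls and output do not depend on the ordering. If all these calls are light, the run on the true network is identical. A union bound gives the claim.

(b) A *transcript* is a sequence of called sets together with an output. The number of transcripts is finite and independent of $N$. Whether a given transcript occurs is determined by the count tables of its sets.

Call an ordering *good* for a transcript if the output misses $\mathbf{PC}_T$ and the union of any two of its sets, possibly equal, is light. For each transcript, the ordering is good with probability at least $1-Q^2p(2m)-c\Delta/(n-1)$. For a good ordering, Lemma 2 shows that the transcript has the same probability as under $P^*$, up to an $o(1)$ that does not depend on the algorithm. Sum over transcripts and average over orderings. The algorithm fails with probability at least $1-Q^2p(2m)-c\Delta/(n-1)-o(1)$.

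(c) By Appendix A, two variables are d-connected given any light set. Every test on a light set therefore reports dependence. Repeat (a), using the run in which all tests report dependence. □

## Appendix C: Proof of correctness and complexity of FCE

Let $K=nq^{k+1}$. All cell probabilities lie in a field generated over $\mathbb Q$ by at most $K$ parameters. Its transcendence degree is at most $K$.

We use two standard facts about fields of characteristic zero (Lang, 2002, Chapter VIII).

* **(D1)** An assignment $a_i\mapsto b_i$, with $b_i\in\mathbb Q(a_1,\dots,a_s)$, extends to a derivation of this field if and only if $\sum_i b_i\,(\partial f/\partial a_i)(a)=0$ for every rational polynomial $f$ with $f(a)=0$. It suffices to check generators of the ideal of such $f$.
* **(D2)** A number $\beta$ is transcendental over a field $\mathbb F$ if and only if some derivation of $\mathbb F(\beta)$ vanishes on $\mathbb F$ and sends $\beta$ to 1.

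By (D2) and (1), the set $S$ is free for $X$ in $\mathcal L$ if and only if the field generated by the moments in (1) has a derivation $\partial$ with

$$\partial\,\Gamma=0,\qquad \partial\,\mu(S'\cup\{X\})=\Gamma(S',S)\quad(S'\in\mathcal L).\tag{4}$$

Write $P_A$ for the marginal of $P$ on $A$.

**Lemma 3.** *(a) At most $K$ sets are free for $X$ in any list.*

*(b) Suppose that $P_A$ is generic for a DAG $H$ in which $X$ is a sink, and that $\mathcal L$ consists of subsets of $A\setminus\{X\}$. Then every $S\in\mathcal L$ with $S\subseteq\mathbf{Pa}_X$ is free.*

**Proof:** (a) Each free coefficient is transcendental over the others. The free coefficients are therefore algebraically independent.

(b) In each row of the conditional probability table of $X$, move probability $\tau s_S/2$ from the second state to the first. For small $|\tau|$ this gives a member of $\mathcal M(H)$. It leaves $\Gamma$ unchanged and adds $\tau\Gamma(S',S)$ to $\mu(S'\cup\{X\})$. It thus adds $\tau$ to $\beta_S$ and fixes the other coefficients.

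Suppose that $\beta_S$ were a root of a nonzero polynomial whose coefficients are rational polynomials in $\Gamma$ and the other coefficients. Clear the powers of $\det\Gamma$ in this relation. By genericity it then holds throughout $\mathcal M(H)$. So $\beta_S+\tau$ is a root of the same polynomial for all small $\tau$, which is impossible. □

An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995). It exchanges the numbers of parents of $X$ and $Y$.

**Lemma 4.** *Let $P_A$ be faithful to a DAG $H$ with at most $k$ parents per variable. Then $(X,S)$ passes in $A$ if and only if $X$ is a sink with parents $S$ in some equivalent DAG with at most $k$ parents per variable.*

**Proof:** Suppose that $X$ is such a sink. Condition 1 of Definition 4 is the Markov condition. In condition 2, the two variables are either adjacent or parents of $X\in\mathbf Z$, so they are dependent.

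Conversely, suppose that $(X,S)$ passes. By condition 1 and faithfulness, $S\cup\{X\}$ contains all neighbors of $X$ and all parents of its children. If $X$ has children, let $Y$ be the first in a topological order. We claim that $X\to Y$ is covered.

A parent $U$ of $Y$ outside $\mathbf{Pa}_X\cup\{X\}$ would precede every child of $X$, and so be a non-descendant of $X$. This would give $\mathit{Ind}(X;U|\mathbf{Pa}_X)$. A variable $U\in\mathbf{Pa}_X\setminus\mathbf{Pa}_Y$ would give $\mathit{Ind}(Y;U|\mathbf{Pa}_Y)$. Both contradict condition 2.

Reverse the edge, and repeat until $X$ is a sink. Now $\mathbf{Pa}_X\subseteq S$. A variable $U\in S\setminus\mathbf{Pa}_X$ would give $\mathit{Ind}(X;U|\mathbf{Pa}_X)$, again contradicting condition 2. □

**Lemma 5.** *FCE returns the skeleton of $G$. Each variable it removes from $A$ is a sink of a DAG for which $P_A$ is generic.*

**Proof:** We maintain two invariants.

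1. $P_A$ is generic for a DAG $H$ with at most $k$ parents per variable, whose skeleton is that of $G$ restricted to $A$.
2. No inactive variable passes in $A$ with any set.

Suppose that the variable $X$ picked at Line 4 passes with $S$. By Lemma 4, it is a sink with parents $S$ in an equivalent DAG $H'$, and $|S|\le k$. The distribution $P_A$ is also generic for $H'$. By Lemma 3(b), $S\subseteq C(X,A)$, and Line 10 never deletes a subset of $S$. By induction on $j$, the list $L_j$ contains all $j$-element subsets of $S$. So Line 11 finds a passing set whenever one exists, and Line 14 preserves invariant 2.

When $X$ is removed, Line 12 outputs exactly its edges within $A$. Every member of $\mathcal M(H'-X)$ is a marginal of a member of $\mathcal M(H')$. Hence $P_{A\setminus\{X\}}$ is generic for $H'-X$, which preserves invariant 1.

For invariant 2, suppose that $Y\notin S$ passes with a set $S'$ in $A\setminus\{X\}$. Let $B=A\setminus(S'\cup\{X,Y\})$. Faithfulness gives $\mathit{Ind}(Y;B|S')$. Since $X$ is a sink and $Y$ is not its parent, $\mathit{Ind}(Y;X|S'\cup B)$ also holds. By contraction, $\mathit{Ind}(Y;X|S')$. Thus $(Y,S')$ already passed in $A$, and $Y$ is active. The members of $S$ are made active at Line 13.

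While $A$ is nonempty, $H$ has a sink, which is active by Lemma 4 and invariant 2. Every iteration removes or deactivates a variable, and reactivation occurs only at removals. So the loop ends with $A$ empty. □

**Lemma 6.** *Over the whole run, at most $2K$ ordered pairs $(X,Y)$ ever satisfy $Y\in C(X,A)$.*

**Proof:** Let $\mathbb F_A$ be the field generated by the moments $\mu(S)$ with $S\subseteq A$ and $|S|\le2$. By (4), $Y\in C(X,A)$ if and only if $\mathbb F_A$ has a derivation $\partial$ that vanishes on $\mathbb F_{A\setminus\{X\}}$ and satisfies

$$\partial\mu(X)=\mu(Y),\qquad \partial\mu(XY)=1,\qquad \partial\mu(XU)=\mu(YU)\quad(U\ne X,Y).$$

Here braces are omitted. Such a derivation restricts to $\mathbb F_{A'}$ whenever $\{X,Y\}\subseteq A'\subseteq A$. So $Y$ stays in $C(X,A)$ until one of the two variables is removed. We count the pair at that moment.

Suppose that $Z$ is being removed from $A$. Let $\delta$ be the transcendence degree of $\mathbb F_A$ over $\mathbb F_{A\setminus\{Z\}}$. The values of $\delta$ over all removals sum to at most $K$. It therefore suffices to show that at most $2\delta$ pairs are counted now.

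*Pairs $(Z,Y)$.* The free coefficients that define $C(Z,A)$ lie in $\mathbb F_A$ and are algebraically independent over $\mathbb F_{A\setminus\{Z\}}$. There are at most $\delta$ of them.

*Pairs $(X,Z)$.* By Lemma 5, $Z$ is a sink. For small $|\tau|$ we can therefore multiply $E[s_Z|\mathbf{Pa}_Z]$ by $1+\tau$ and remain in the model. This multiplies each moment containing $Z$ by $1+\tau$ and fixes the others. By genericity, every rational relation among the moments is preserved. Differentiating at $\tau=0$ and using (D1) gives a derivation $\theta$ of $\mathbb F_A$. It sends each generating moment containing $Z$ to itself, and each other one to zero.

Let $\partial$ be the derivation witnessing $Z\in C(X,A)$. The commutator $\kappa=\theta\partial-\partial\theta$ is also a derivation. Their values are as follows, where $U\neq X,Z$.

| Moment | $\partial$ | $\kappa$ |
|---|---|---|
| $\mu(X)$ | $\mu(Z)$ | $\mu(Z)$ |
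| $\mu(XU)$ | $\mu(ZU)$ | $\mu(ZU)$ |
| $\mu(XZ)$ | $1$ | $-1$ |
| not containing $X$ | $0$ | $0$ |

Thus $(\partial-\kappa)/2$ sends $\mu(XZ)$ to 1 and every other generating moment to zero. By (D2), $\mu(XZ)$ is transcendental over the field generated by all the others. The moments $\mu(XZ)$ with $Z\in C(X,A)$ are therefore algebraically independent over $\mathbb F_{A\setminus\{Z\}}$. There are at most $\delta$ of them. □

**Proof of Theorem 4:** Correctness is Lemma 5.

*Number of calls.* A variable is reactivated only when one of its neighbors is removed, so it is picked at most $\Delta+1$ times. By Lemma 6, the sizes $|C(X,A)|$ sum to at most $2K(\Delta+1)$ over all iterations.

By Lemma 3(a), each list has at most $K$ members before an insertion. One iteration thus executes Line 9 at most $kK|C(X,A)|$ times. Inserting a set $S$ needs the table of $S\cup\{X\}$ and the tables of $S\cup S'$ for the sets $S'$ already in the list. These are at most $K+1$ calls of width $2k$. Lines 6–10 therefore make $O(k\Delta K^3)$ calls in total.

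Each removal activates at most $k$ variables, so there are at most $(k+1)n\le K$ iterations. In each, Line 11 checks at most $kK+1$ sets, using at most $n$ calls of width $k+2\le2k$ per set. This adds $O(kK^3)$ calls. Line 1 adds $\binom n2$.

*Deciding freeness.* Let $a$ be the vector of moments in (1), and let $I$ be the ideal of rational polynomials vanishing at $a$. For each DAG $H$ on $\mathcal V$, let $I_H$ be the ideal of rational polynomials in these moments that vanish throughout $\mathcal M(H)$. Generators of $I_H$ can be computed by implicitization, without any calls (Cox, Little & O'Shea, 2007, Chapter 3).

If the generators of $I_H$ vanish at $a$, then $I_H\subseteq I$. Genericity gives $I_G=I$. Hence $I$ is the sum of those $I_H$ whose generators vanish at $a$. Given generators of $I$, (D1) decides (4) with finitely many further zero tests.

*Sample calls.* Independence is also decided by polynomial zero tests. The exact run therefore branches only on whether finitely many polynomials in the table entries vanish. In the sample version, evaluate each polynomial on the relative frequencies, and treat it as zero if its absolute value is at most $N^{-1/3}$. The frequencies have errors of order $N^{-1/2}$ in probability. With probability tending to one, all decisions agree with those of the exact run. □

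## References

Agrawal, R., & Srikant, R. (1994). Fast algorithms for mining association rules. *VLDB*.

Bhattacharya, R. N., & Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bresler, G., Gamarnik, D., & Shah, D. (2014). Structure learning of antiferromagnetic Ising models. *NIPS*. arXiv:1412.1443.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*.

Chickering, D. M., & Meek, C. (2015). Selective greedy equivalence search. *UAI*. arXiv:1506.02113.

Chow, C. K., & Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory, 14*.

Cox, D., Little, J., & O'Shea, D. (2007). *Ideals, Varieties, and Algorithms* (3rd ed.). Springer.

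Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Garcia, L. D., Stillman, M., & Sturmfels, B. (2005). Algebraic geometry of Bayesian networks. *Journal of Symbolic Computation, 39*.

Ito, H., Amari, S., & Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory, 38*.

Kalai, A. T., Samorodnitsky, A., & Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Karnin, E., Greene, J., & Hellman, M. (1983). On secret sharing systems. *IEEE Transactions on Information Theory, 29*.

Lang, S. (2002). *Algebra* (3rd ed.). Springer.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

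Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, Prediction, and Search* (2nd ed.). MIT Press.

Tsamardinos, I., Brown, L. E., & Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning, 65*, 31–78.

Zhang, J., Shiragur, K., & Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
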